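\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\N}{\mathbb{N}}

\title{Topological Densification via Empty Shells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Hofer, Graf, Niethammer and Kwitt that a
probability measure whose samples tend to be connected must concentrate
mass around reference sets. We prove it, in full generality, from the
pigeonhole principle and one triangle inequality: too few points leave a
shell around the reference set empty, and no edge crosses an empty shell.
The monotonicity properties needed to apply the theorem, first obtained by
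re-indexing and differentiating a double sum, follow from a coupling with
no computation. The same shells also give a stronger bound, which is
asymptotically optimal for large samples.
\end{abstract}

\section{Introduction}

A neural classifier can be written as $\gamma\circ\varphi$, where
$\varphi$ sends inputs to a metric space $\mcZ$ of representations and
$\gamma$ assigns labels. It generalizes well when, for each class, most of
the mass in $\mcZ$ falls into the correct decision region. If the training
instances are classified with a margin, it therefore helps to draw mass
towards their representations.

\citet{Hofer20} showed that a topological condition has this effect.
Suppose that $b$ independent points from a class are likely to be connected
at scale $\beta$. Their main theorem then bounds the mass within distance
$l\beta$ of any set from below, in terms of the mass of the set itself.
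The bound is implicit, and is expressed through a polynomial $\Psi$.

This note makes three \textbf{contributions}. First, it gives a shorter
proof of the theorem, in which the pigeonhole principle reduces every $l$
to the evident case $l=1$. Second, it obtains all monotonicity properties
of $\Psi$ from a single inclusion of events. Third, as a by-product on
which the first two do not depend, it sharpens the theorem.

\subsection{Related work}

The closest work, and the only earlier proof we know of, is that of
\citet{Hofer20}; numbers prefixed by ``S'' in this paragraph refer to
their supplement. Their proof is already elementary. It introduces a margin
between two sets, takes a path joining them, extracts a sub-path whose
interior avoids both, and compares the length of this sub-path with its
number of vertices (Lemma~S3). This yields an inequality for pairs of sets
(Lemma~S4), which is then specialized. To prove that $\Psi$ is monotone,
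they parametrize its index set in two ways and telescope the derivatives of
the two resulting double sums (Lemma~S5, Corollary~S1, Lemma~S6). We keep
their reading of $\Psi$ as a trinomial probability, and their observation,
made for $l=1$, that an empty shell disconnects a sample. \emph{The set
margin, the path argument, the two-set inequality, the re-indexing and the
derivatives are all dispensed with.}

Our tools are classical. Distance layers form disjoint cuts in the min--max
theorem for shortest paths \citep{Robacker56}, and coupling through uniform
variables is a textbook device \citep{Lindvall92}. The sharpened bound uses
an equalization argument from the coupon collector's problem, for which see
\citet{Anceaume14}, who credit the idea to \citet{Boneh97}. On the applied
side, the regularizer motivated by the theorem builds on \citet{Hofer19}
and has been used for model stitching by \citet{Garcia24}. No result of
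these works is assumed below.

\subsection{Notation \& Setup}

Let $Q$ be a Borel probability measure on a metric space $(\mcZ,d)$. In the
learning context, $Q$ is the distribution $Q_k$ of the representations of
class $k$. Fix $\beta>0$ and $b,l\in\N=\{1,2,\dots\}$. A \emph{sample} is a
tuple $(z_1,\dots,z_b)$ with law $Q^b$, and its entries are counted with
multiplicity. For $\varepsilon\ge0$, the \emph{$\varepsilon$-extension} of
$M\subseteq\mcZ$ is
\[
  M_\varepsilon=\{z\in\mcZ:\ d(z,m)\le\varepsilon\text{ for some }m\in M\},
\]
so that $M_0=M$. As in the original statement, the sets whose mass appears
in Definition~\ref{def:measure} and Theorem~\ref{thm:main} are understood
to be measurable. Complete proofs are collected in the supplementary
material.

\section{Densification via empty shells}

Two questions organize the argument: \emph{(I) What forces a sample to be
disconnected, and (II) why does this bound the mass of an extension from
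below?}

\subsection{Topological densification}

Given a finite subset of $\mcZ$, join its points at distance at most $r$
and let $r$ grow. The values of $r$ at which components merge are the
\emph{death-times} of its $0$-dimensional Vietoris--Rips persistent
homology.

\begin{defi}
A finite set is \emph{$\beta$-connected} if its death-times all lie in
$(0,\beta)$. A sample is $\beta$-connected if its set of entries is.
\end{defi}

The last merge occurs when the graph becomes connected. Hence a sample is
$\beta$-connected exactly when the graph joining its points at distance
less than $\beta$ is connected. The words \emph{edge} and \emph{adjacent}
refer to this graph from now on.

\begin{defi}\label{def:measure}
For $c_\beta\in[0,1]$, the measure $Q$ is \emph{$(b,c_\beta)$-connected} if
a sample is $\beta$-connected with probability at least $c_\beta$.
\end{defi}

\textbf{Few points leave a gap.} Cut $M_{l\beta}\setminus M$ into the $l$
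disjoint \emph{shells}
\begin{equation}\label{eq:shells}
  M_{j\beta}\setminus M_{(j-1)\beta},\qquad j=1,\dots,l.
\end{equation}

\underline{Observation 1}: Fewer than $l$ points cannot occupy all shells.

\underline{Observation 2}: No edge leads from inside an empty shell to
outside it.

This answers Question~(I): a sample is disconnected if it has $u\ge1$
entries in $M$, $v\ge1$ entries outside $M_{l\beta}$, and only $w<l$
entries in between. The polynomial of \citet{Hofer20} adds up the
probabilities of these outcomes.

\begin{defi}
For $0\le p\le q\le1$, and with $0^0=1$, set
\[
  \Psi(p,q\,;\,b,l)=
  \sum_{\substack{u+v+w=b\\ u,v\ge1,\ 0\le w\le l-1}}
  \frac{b!}{u!\,v!\,w!}\,p^u(1-q)^v(q-p)^w .
\]
\end{defi}

\begin{thm}[{\citealp[Theorem~1]{Hofer20}}]\label{thm:main}
If $Q$ is $(b,c_\beta)$-connected, then every Borel set $M$ and every
$l\in\N$ satisfy
\[
  1-c_\beta\ \ge\ \Psi(p,q\,;\,b,l),
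  \qquad\text{where } p=Q(M),\ q=Q(M_{l\beta}).
\]
\end{thm}

\subsection{Ramifications of Theorem~\ref{thm:main}}

Question~(II) asks us to solve this inequality for $q$, which requires
knowing how $\Psi$ varies. This becomes visible once its values are
realized as probabilities of nested events on one probability space.

\begin{lem}\label{lem:psi}
On $0\le p\le q\le1$, the polynomial $\Psi$ is non-decreasing in $p$ and
$l$, and non-increasing in $q$. Moreover, $\Psi(p,1\,;\,b,l)=0$ and
$\Psi(p,p\,;\,b,l)=1-p^b-(1-p)^b$.
\end{lem}

\textbf{Mass concentration.} We thereby recover the conclusions that
\citet{Hofer20} draw from their theorem.

\begin{cor}\label{cor:R}
The minimum
\[
  \mathcal R_{b,c_\beta}(p,l)
  =\min\{q\in[p,1]:\ \Psi(p,q\,;\,b,l)\le1-c_\beta\}
\]
exists and is non-decreasing in $p$, $l$ and $c_\beta$. It exceeds $p$
exactly when $c_\beta>p^b+(1-p)^b$. In the setting of
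Theorem~\ref{thm:main}, $Q(M_{l\beta})\ge\mathcal R_{b,c_\beta}(Q(M),l)$.
\end{cor}

\subsection{Limitations of the bound}

A shell may stay empty even if many entries fall into
$M_{l\beta}\setminus M$, and $\Psi$ ignores such samples. Including them
leads to the polynomial
\[
  \Phi(p,q\,;\,b,l)=\sum_{j=1}^l(-1)^{j-1}\binom lj
  \Big[(1-js)^b-(1-p-js)^b-(q-js)^b+(q-p-js)^b\Big],
\]
where $s=(q-p)/l$ is the average mass of a shell.

\begin{prop}\label{prop:sharp}
\emph{(1)} In the setting of Theorem~\ref{thm:main},
\[
  1-c_\beta\ \ge\ \Phi(p,q\,;\,b,l)\ \ge\ \Psi(p,q\,;\,b,l).
\]
\emph{(2)} Fix $l$ and $0<p<q<1$, and let $b\to\infty$. There are $Q$ and
$M$ on the real line, with $Q(M)=p$ and $Q(M_{l\beta})=q$, for which a
sample fails to be $\beta$-connected with probability $(1+o(1))\,\Phi$.
If $l\ge2$, then $\Psi/\Phi\to0$ exponentially fast.
\end{prop}

\section{Discussion}

The geometry behind topological densification is that an edge cannot skip a
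shell. What remains is an occupancy problem with $l+2$ cells.
Theorem~\ref{thm:main} is the pigeonhole estimate for this problem, and
Proposition~\ref{prop:sharp} is the coupon collector's estimate. We do not
claim that the latter is optimal for fixed $b$: a sample that misses $M$,
or stays within $M_{l\beta}$, can also be disconnected, and neither bound
counts it.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

Section~\ref{sec:main} is the entire proof of the main theorem.
Section~\ref{sec:psi} treats monotonicity, and \S\ref{sec:sharp} the
sharpened bound.

\section{Concentration -- Proof of Theorem~\ref{thm:main}}
\label{sec:main}

\begin{proof}
Let $E$ be the set of samples with an entry in $M$, an entry outside
$M_{l\beta}$, and fewer than $l$ entries in $M_{l\beta}\setminus M$. These
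three regions partition $\mcZ$ and have masses $p$, $1-q$ and $q-p$, so
$Q^b(E)=\Psi(p,q\,;\,b,l)$ by the trinomial law.

A sample in $E$ misses one of the $l$ disjoint shells \eqref{eq:shells},
say $M_{j\beta}\setminus M_{(j-1)\beta}$. An entry adjacent to one in
$M_{(j-1)\beta}$ lies in $M_{j\beta}$ by the triangle inequality, and hence
again in $M_{(j-1)\beta}$. So no edge leaves $M_{(j-1)\beta}$, a set that
contains the entry in $M$ but not the entry outside $M_{l\beta}$. Thus no
sample in $E$ is $\beta$-connected, and $Q^b(E)\le1-c_\beta$.
\end{proof}

\section{Properties of $\Psi$ and $\mathcal R$}
\label{sec:psi}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Let $U_1,\dots,U_b$ be independent and uniform on $[0,1]$. By the trinomial
law,
\[
  \Psi(p,q\,;\,b,l)=\Pr\Big[\min_iU_i\le p,\quad \max_iU_i>q,\quad
  \#\{i:p<U_i\le q\}<l\Big].
\]
Each of the three conditions stays true when $p$ or $l$ is raised or $q$ is
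lowered. For $q=1$ the second is impossible. For $q=p$ the third always
holds, and the first two fail on disjoint events of probabilities $(1-p)^b$
and $p^b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:R}]
The set being minimized is closed. By Lemma~\ref{lem:psi} it contains $1$,
and it contains $p$ exactly when $c_\beta\le p^b+(1-p)^b$. For $p=Q(M)$ it
contains $Q(M_{l\beta})$, by Theorem~\ref{thm:main}. Finally, if $p\le p'$,
$l\le l'$, $c_\beta\le c'_\beta$ and $q'=\mathcal R_{b,c'_\beta}(p',l')$,
then $q'\ge p'\ge p$ and
\[
  \Psi(p,q'\,;\,b,l)\le\Psi(p',q'\,;\,b,l')\le1-c'_\beta\le1-c_\beta .
\]
Hence $\mathcal R_{b,c_\beta}(p,l)\le q'$.
\end{proof}

\section{A sharper bound -- Proof of Proposition~\ref{prop:sharp}}
\label{sec:sharp}

\begin{proof}
\emph{Ad (1).} We now need the masses of the individual shells, so we use
shells that are certainly measurable. Put $A_0=M$ and $A_l=M_{l\beta}$. For
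$0<j<l$, let $A_j$ be the union of the open balls of radius $j\beta$
centered in $M$. These sets are nested, and a point at distance less than
$\beta$ from a point of $A_{j-1}$ lies in $A_j$. As in \S\ref{sec:main}, a
sample is therefore not $\beta$-connected if it meets $A_0$ and
$\mcZ\setminus A_l$ but misses some shell $A_j\setminus A_{j-1}$.

Write $s_j=Q(A_j\setminus A_{j-1})$, so that $s_1+\dots+s_l=ls$. We have
shown that $1-c_\beta\ge F(s_1,\dots,s_l)$, where $F$ is the probability
that $b$ independent draws from cells of masses $p,s_1,\dots,s_l,1-q$ hit
both end cells and miss some middle cell.

Next, $F(s_1,\dots,s_l)\ge F(s,\dots,s)$. Indeed, unless all middle masses
equal $s$, there are $i,j$ with $s_i<s<s_j$. Condition on which draws fall
into the union of these two cells, say $n$ of them, and on the cells of all
other draws. The law of this information depends on $(s_i,s_j)$ only
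through $s_i+s_j$. As a function of $t=s_i/(s_i+s_j)$, the conditional
probability of the event is either constant or equal to $t^n+(1-t)^n$ with
$n\ge1$. It is thus convex and symmetric about $1/2$. Replacing $(s_i,s_j)$
by $(s,s_i+s_j-s)$ brings $t$ closer to $1/2$, and so does not increase
$F$. Each such step makes at least one more mass equal to $s$, so at most
$l$ steps are needed.

For equal middle masses, the bracket in the definition of $\Phi$ is the
probability of hitting both end cells while missing $j$ prescribed middle
cells. Inclusion--exclusion gives $F(s,\dots,s)=\Phi$. In the same model,
$\Psi$ is the probability of hitting both end cells with fewer than $l$
draws in the middle cells, so $\Phi\ge\Psi$ by the pigeonhole principle.

\emph{Ad (2).} Choose $a$ with $l\beta/(l+1)<a<\beta$. Give the points
$0,a,\dots,(l+1)a$ the masses $p,s,\dots,s,1-q$, and let $M=\{0\}$. Then
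$Q(M)=p$ and $Q(M_{l\beta})=q$. A sample that hits all $l$ middle atoms is
$\beta$-connected. By (1) and the union bound, the probability $\delta_b$
of not being $\beta$-connected therefore satisfies
\[
  \Phi\le\delta_b\le l(1-s)^b .
\]
The first term of $\Phi$ is $l(1-s)^b$, and every other $b$-th power in
$\Phi$ has its base in $[0,1-s)$. Hence
$\delta_b\sim\Phi\sim l(1-s)^b$. On the other hand,
\[
  \Psi\le\sum_{w=0}^{l-1}\binom bw(ls)^w(1-ls)^{b-w}
  =O\big(b^{l-1}(1-ls)^b\big),
\]
and $0<1-ls<1-s$ when $l\ge2$.
\end{proof}

\end{document}
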